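# Wide and Deep Parallel Networks Follow the Lasso Path from the Kernel to the Rich Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The scale of initialization moves a homogeneous model between the "kernel" and "rich" regimes. Woodworth et al. [25] computed this transition for narrow diagonal networks of any depth and for wide ones of depth two. In both cases it is a smooth crossover. We ask what happens when the network is ***both wide and deep***. For Gaussian initialization and every depth $D\ge3$, we show that the implicit regularizer converges to the Huber function, whatever the internal architecture of the units. The learned predictor is then a lasso solution plus a minimum norm fit of its residual, and the scale acts as the lasso penalty. The crossover thus becomes a sequence of phase transitions. Above a finite critical scale the predictor is exactly the kernel solution, and below it each lasso coefficient is carried by a single unit. We also find the limit for general initialization laws. For products of uniform weights, single units take over precisely when $D\ge4$. Finally, at large depth we extend the result to arbitrary matrix measurements and to ReLU units.

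## 1 Introduction

Homogeneous models trained from a large initialization behave like kernel methods [4, 12]. From a small initialization they can instead prefer sparse or low-rank predictors [10]. Woodworth et al. [25] connected these behaviors by deriving the implicit regularizer of diagonal linear networks at every scale. They varied depth and width separately. At width one, each depth $D$ has its own regularizer $Q^D_\alpha$. At depth two, a randomly initialized "wide parallel network" has the same regularizer as the narrow one, with effective scale $\sigma\sqrt k$. Here $k$ is the width and $\sigma$ is the size of the initial predictor.

The narrow model is now well understood. Later work treats unbalanced and non-uniform initializations [1, 5, 16, 26], finds sharp rates of approach to the $\ell_1$ solution [21], and places the calculation in a general theory of mirror flows [18]. The transition in [25] remains a gradual one. Its regularizers are analytic with positive definite Hessian, so the predictor is an analytic function of the scale. Unless that function is constant, it cannot equal the kernel solution on any interval of scales.

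What, then, is the implicit bias of a parallel network that is wide *and* deep? One might expect some average of the functions $Q^D_\alpha$, and another gradual transition around $\sigma\sqrt k\asymp1$. For Gaussian weights both guesses are wrong. The regularizer is determined jointly by the typical unit and by the single best initialized unit. The first contributes an exactly quadratic part and the second an exactly linear part.

**Our Contributions.** In Section 4 we treat Gaussian initialization at any depth $D\ge3$. We show that (a) the regularizer converges to the Huber function, uniformly over scales and datasets; (b) the transition occurs at $\sigma\sqrt k\asymp(\log k)^{D/2-1}$ and follows a lasso path; and (c) pruning the trained network to $2d$ units, which can be identified before seeing any data, leaves the lasso solution itself. In Section 5 we treat general initialization laws and give an exact criterion for when single units take over. In Section 6 we drop the diagonal structure, at the price of large depth, and obtain an exact transition from an RKHS norm to the nuclear norm or to the ReLU variation norm.

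## 2 Setup and preliminaries

A *unit* is a nonzero $C^2$ function $\phi:\mathbb R^m\to\mathbb R$ that is positively $D$-homogeneous for an integer $D\ge3$. We require that $\phi(Sw)=-\phi(w)$ for some orthogonal map $S$. The main example is the *path* $\phi(w)=w_1w_2\cdots w_D$. Other examples are the unit $w_+^D-w_-^D$ of [25], and any depth-$D$ fully connected linear network with one input and one output. The width-$k$ parallel network is
$$
f(w,x)=\langle\beta,x\rangle,\qquad \beta_i=\sum_{j=1}^k\phi(w_{ij}),\qquad i=1,\dots,d. \tag{1}
$$
The depth-2 choice $\phi(w)=w_1w_2$ would give the wide model of [25, Section 6].

We run gradient flow on $\frac12\|X\beta-y\|^2$, where $X\in\mathbb R^{N\times d}$ has full row rank, and write $\beta^\infty$ for the limit. The minimum norm interpolators are $\beta^*_{\ell_1}$ and $\beta^*_{\ell_2}=X^+y$.

We initialize at $w_{ij}(0)=\alpha g_{ij}$, where the $g_{ij}$ are independent copies of a random vector $g$. We assume that $Sg$ has the same law as $g$, that $\mathbb E\|g\|^{2D}<\infty$, and that $\mathbb P(\phi(g)\ne0)>0$. The initial predictor is then of order $\sigma=\alpha^D\sqrt k$. Throughout,
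$$
s=\sigma\sqrt k=k\alpha^D,\qquad \kappa=\mathbb E\|\nabla\phi(g)\|^2,\qquad M=\max_{\|\theta\|=1}\phi(\theta).
$$

## 3 The Bias at Finite Width

All units attached to coordinate $i$ receive the same error signal, so they move along the gradient of $\phi$ on a common clock. Let $w(z;g)$ solve
$$
\partial_zw=\nabla\phi(w),\qquad w(0;g)=g,
$$
on its maximal interval $(-\tau^-(g),\tau^+(g))$. Since $D\ge3$, this solution can blow up in finite time. Set $T_i^\pm=\min_j\tau^\pm(g_{ij})$, and call the units attaining these minima the positive and negative *leaders* of coordinate $i$. The leaders depend on neither the data nor $\alpha$. Define
$$
\Psi_i(z)=\frac1k\sum_{j=1}^k\int_0^z\big[\phi(w(u;g_{ij}))-\phi(g_{ij})\big]\,du \tag{2}
$$
for $-T_i^-<z<T_i^+$, and $\Psi_i=+\infty$ elsewhere. Write $\Psi_i^*$ for its convex conjugate.

**Proposition 1.** *If all $T_i^\pm$ are finite, then gradient flow converges, and*
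$$
\beta^\infty=\arg\min_{\beta}\,Q(\beta-\beta(0))\ \text{ s.t. }X\beta=y,\qquad Q(v)=\kappa s^2\sum_{i=1}^d\Psi_i^*(v_i/s).
$$

This is an application of the method of [25], and is covered in substance by [18]. Appendix A gives a short proof. Our task is to identify the random function $Q$ when $k$ is large.

## 4 Detailed Study of Gaussian Initialization

The Huber function [11] with threshold $\delta$ is
$$
H_\delta(x)=\begin{cases}x^2/2,&|x|\le\delta,\\ \delta|x|-\delta^2/2,&|x|>\delta.\end{cases}
$$
For vectors we sum over coordinates. Let $g\sim\mathcal N(0,I_m)$ and define
$$
\delta_k=\frac{\kappa}{D(D-2)M}\cdot\frac{\sigma\sqrt k}{(2\log k)^{D/2-1}}. \tag{3}
$$
For paths the first factor is $D^{D/2}/(D-2)$. In Appendix B we prove:

**Theorem 1.** *For every $\epsilon>0$ there are $c,k_0>0$, depending only on $\epsilon$ and $\phi$, such that for $k\ge k_0$, with probability at least $1-dk^{-c}$, Proposition 1 applies and*
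$$
(1-\epsilon)H_{\delta_k}(v)\le Q(v)\le(1+\epsilon)H_{\delta_k}(v)\qquad\text{for all }\alpha>0,\ v\in\mathbb R^d.
$$

The depth and the architecture of the unit therefore enter through a single number. The reason is that the leader starts at norm about $\sqrt{2\log k}$, so it blows up before a typical unit has moved appreciably. The clock $z$ can never pass this time. Until shortly before it, the network responds linearly, and at the last moment the leader can supply any further output. It is known that a few well aligned components grow first in higher-order models with small initialization [8, 15]. At the scale (3), this growth competes on equal terms with the kernel formed by all the other units.

**The Lasso Path.** Recall that $H_\delta(\beta)=\min_u\frac12\|\beta-u\|^2+\delta\|u\|_1$, where the optimal $u$ is $\beta$ soft-thresholded at $\delta$. Minimizing over $\beta$ first shows that the minimum $H_\delta$ interpolator is
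$$
\beta_\delta=u_\delta+X^+(y-Xu_\delta),\qquad u_\delta=\arg\min_u\ \tfrac12\|X^+(y-Xu)\|^2+\delta\|u\|_1. \tag{4}
$$
The second problem is the lasso with whitened samples, as studied by Jia and Rohe [13]. We set $\beta_0=\beta^*_{\ell_1}$ and $\beta_\infty=\beta^*_{\ell_2}$. We assume that the relevant minimizer is unique, which is the generic case [24].

The tangent kernel of (1) is $\sum_iK_ix_ix_i'$, with $K_i=\sum_j\|\nabla\phi(w_{ij})\|^2$. The next theorem, proven in Appendix C, describes the predictor, the units, and this kernel at the end of training.

**Theorem 2.** *Fix $X$ and $y$. Let $k\to\infty$ with $\sigma\to0$ and $\delta_k\to\delta\in[0,\infty]$. The following limits hold in probability.*

*(a) $\beta^\infty\to\beta_\delta$.*

*(b) Suppose $0<\delta<\infty$. If $u_{\delta,i}\ne0$, the output of the leader of coordinate $i$ with the matching sign tends to $u_{\delta,i}$. The outputs of all remaining units tend to zero uniformly.*

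*(c) Suppose $0<\delta<\infty$. The ratio $K_i(\infty)/K_i(0)$ tends to $1$ if $|\beta_{\delta,i}|<\delta$, and to $\infty$ if $|\beta_{\delta,i}|>\delta$.*

The lasso solution vanishes exactly when $\delta\ge\delta_c:=\|\beta^*_{\ell_2}\|_\infty$. Above this finite scale, the network learns the kernel predictor and ends with its initial tangent kernel. Below it, the kernel changes by an unbounded factor. The path $\delta\mapsto\beta_\delta$ is piecewise linear [6], with a new piece whenever a leader switches on or off. For example, with the single sample $x=(2,1)$, $y=5$,
$$
\beta_\delta=(2,1)\ \text{ for }\delta\ge2,\qquad \beta_\delta=\big(\tfrac52-\tfrac\delta4,\tfrac\delta2\big)\ \text{ for }\delta\le2 .
$$
Note also that $\sigma\sqrt k\asymp1$, the intermediate regime at depth two, gives $\delta=0$. At that scale a deep Gaussian network is already in the rich limit.

**How Many Transitions?** The lasso path of every invertible design occurs in (4). Take an invertible $Z\in\mathbb R^{N\times N}$, scaled so that $\|Z\|_{\rm op}\le1$, and let $B=(I-ZZ^\top)^{1/2}$. Form $X$ from $Z$ and $n$ copies of $B/\sqrt n$, so that $XX^\top=I$. The lasso residual $e$ for $(Z,y)$ satisfies $\|Z^\top e\|_\infty\le\delta$. For $n$ large this gives $\|B^\top e\|_\infty/\sqrt n<\delta$ for all $\delta>0$, so the added coordinates never become active.

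Mairal and Yu [20] construct invertible designs whose lasso path has $(3^N+1)/2$ pieces. The kernel and rich regimes can therefore be separated by a number of transitions exponential in the sample size, and lowering the scale can switch a feature off.

**Other Appearances of the Lasso.** Berthier [3] relates the time-averaged trajectory of a narrow depth-2 network to the lasso path, with training time as the inverse penalty. In (4), training runs to completion and the parameter is the scale. Muthukumar et al. [23] proposed interpolating by a sparse estimate followed by a minimum norm fit of its residual. Zhou and Ge [27] obtained similar behavior by adding a linear skip connection to a diagonal network. By Theorem 2, width and depth produce this two-part structure by themselves.

## 5 The Effect of the Initialization Law

For general $g$, the relevant quantity is the earliest possible blow-up time, $\tau_*=\operatorname{ess\,inf}\tau^+(g)$. It is positive whenever $g$ is bounded. If $\tau_*>0$, let
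$$
\psi(z)=\int_0^z\mathbb E\,\phi(w(u;g))\,du\quad(|z|\le\tau_*),\qquad b_*=\lim_{z\uparrow\tau_*}\psi'(z),
$$
with $\psi=+\infty$ elsewhere. Its conjugate $\psi^*$ is strictly convex on $(-b_*,b_*)$ and linear on either side of that interval. Let $H_{\delta^-,\delta^+}$ denote the Huber function with threshold $\delta^-$ on the negative axis and $\delta^+$ on the positive axis.

**Theorem 3.** *As $k\to\infty$, $Q(v)/\bar Q(v)\to1$ in probability, uniformly in $\alpha>0$ and $v\ne0$, where*

*(a) if $\tau_*=0$, then $\bar Q(v)=\sum_iH_{\delta_i^-,\delta_i^+}(v_i)$ with $\delta_i^\pm=\kappa sT_i^\pm$;*

*(b) if $\tau_*>0$, then $\bar Q(v)=\kappa s^2\sum_i\psi^*(v_i/s)$.*

*For bounded $g$, we have $b_*<\infty$ if and only if*
$$
\mathbb E\,(\tau^+(g)-\tau_*)^{-D/(D-2)}<\infty. \tag{5}
$$

The proof is in Appendix B.

**Unbounded Weights.** In case (a) the Huber shape is universal, and the tails only decide whether the thresholds concentrate. Gnedenko [9] showed that the maximum of $k$ independent copies of an unbounded $\xi\ge0$ is asymptotic in probability to a deterministic sequence if and only if $\mathbb P(\xi>cx)/\mathbb P(\xi>x)\to0$ as $x\to\infty$ for every $c>1$. Here $\xi=1/\tau^+(g)$. The condition fails when $g$ is rotation invariant with a power tail, since $\xi$ is then $\|g\|^{D-2}$ times an independent bounded factor. In that case the bias stays random at infinite width.

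**Bounded Weights.** In case (b), the bulk of the units can produce an output of at most $sb_*$ per coordinate, and anything more must come from exceptional units. Condition (5) has the form of the classical criteria for condensation in selection and particle models [7, 14]. For paths it can be evaluated (Appendix D).

**Theorem 4.** *Let $\phi$ be a path whose weights $g_l$ are i.i.d., symmetric and supported in $[-1,1]$, with $\mathbb P(|g_l|\ge1-x)\asymp x^\gamma$ as $x\downarrow0$ for some $\gamma\ge0$. Then*
$$
b_*<\infty\iff\gamma(D-2)>1 .
$$
*For uniform weights this means $D\ge4$. Take uniform weights and fix $X$, $y$ and $s\in(0,\infty)$ as $k\to\infty$.*

*(a) If $D=3$, the largest final weight is $O_P(\alpha)$.*

*(b) If $D\ge4$, the leader whose sign is that of $\beta_i^\infty$ has final output $\operatorname{sign}(\beta_i^\infty)(|\beta_i^\infty|-sb_*)_++o_P(1)$.*

Random signs correspond to $\gamma=0$. They give $\psi'(z)=\frac12h_D((D-2)z)$, where $h_D(z)=(1-z)^{-D/(D-2)}-(1+z)^{-D/(D-2)}$. This recovers the depth-$D$ regularizer of [25]. So for $D\ge4$, sign, uniform and Gaussian weights lead to three different biases. The first is strictly convex, the second is linear beyond a threshold, and the third is also quadratic up to that threshold.

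## 6 Non-Commutative Measurements

We now let each unit choose its own direction in predictor space. Let $A:\mathbb R^m\to\mathbb R^d$ be continuous and $n$-homogeneous, $n\ge1$. Assume that it is $C^2$ near almost every point and that its values span $\mathbb R^d$. Consider the $D$-homogeneous model
$$
\beta=\sum_{j=1}^kc_{j,1}\cdots c_{j,D-n}\,A(\theta_j), \tag{6}
$$
in which all parameters are trained. We initialize at $\theta_j=\alpha g_j$ with $g_j\sim\mathcal N(0,I_m)$. We take $c_{j,1}=\alpha\xi_j$ with independent uniform signs $\xi_j$, and all other $c_{j,l}=\alpha$. Let $\Sigma=\mathbb E\,A(g)A(g)^\top$, and let $\|\cdot\|_A$ be the norm with unit ball $\operatorname{conv}\{\pm A(\theta):\|\theta\|=1\}$. In Appendix E we prove:

**Theorem 5.** *Fix $X$ and $y$. Let $D\to\infty$ with $k$ and $s=k\alpha^D$ fixed, and then let $k\to\infty$ with $s(2\log k)^{-n/2}\to\delta\in(0,\infty)$. With probability tending to one, gradient flow converges for all large $D$ and $\lim_D\beta^\infty$ exists. The distance from this limit to the set of interpolators minimizing*
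$$
\min_u\ \tfrac12(\beta-u)^\top\Sigma^{-1}(\beta-u)+\delta\|u\|_A \tag{7}
$$
*tends to zero in probability.*

**Matrix Completion.** For $A(u,v)=uv^\top$ we have $\Sigma=I$ and $\|\cdot\|_A=2\|\cdot\|_*$. Then (7) is $H_{2\delta}$ applied to the singular values, with no condition on the measurements. In matrix completion, the unobserved entries are those of the nuclear-norm penalized least squares estimate [22] with penalty $2\delta$. They are exactly zero once $2\delta$ exceeds the spectral norm of the zero-filled observations. In contrast, ordinary depth-2 factorization need not minimize the nuclear norm even in the rich limit [17].

**ReLU Units.** Take a finite set of pairwise non-parallel training and test inputs, and let $A(\theta)=(\max\{\langle\theta,x\rangle,0\})_x$. Then (7) splits the predictor into two parts. One is penalized by the RKHS norm of random ReLU features, and the other by the variation norm of [2].

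**Conclusion.** For parallel networks with Gaussian weights, width and depth together turn the scale of initialization into a lasso penalty. Three limitations should be noted. The thresholds are set by Gaussian maxima, which concentrate slowly, so Theorem 3(a) is likely a better guide than (3) at moderate width. Networks whose wide layers are fully connected to one another are not covered. Finally, in Theorem 5 the large depth freezes the directions $\theta_j$, so features are selected and not moved. We make no claim about (6) at fixed depth.

## A Proof of Proposition 1

Throughout the appendices, $c_D=D(D-2)$ and $\hat w=w/\|w\|$. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. Since $w(-z;g)=S^{-1}w(z;Sg)$, every statement for $z\ge0$ has a mirror image for $z\le0$. Homogeneity gives $\tau^+(g)=\|g\|^{2-D}\tau^+(\hat g)$.

We first record bounds on a single unit for later use. They rest on the monotonicity of the normalized output, as in [19].

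**Lemma 1.** *Let $g\ne0$, $\tau=\tau^+(g)$ and $\rho(z)=\|w(z;g)\|^{2-D}$. For $0<z<\tau$:*

*(a) $\tau\ge\rho(0)/(c_DM)$, and $\tau\le\rho(0)/(c_D\phi(\hat g))$ if $\phi(g)>0$;*

*(b) $\|w(z;g)\|\le\|g\|(1-z/\tau)^{-1/(D-2)}$;*

*(c) $\rho(z)\le c_DM(\tau-z)$ and $\phi(\hat w(z;g))\ge(\rho(0)-\rho(z))/(c_Dz)$.*

*Proof.* The trajectory never reaches the equilibrium $0$. Euler's identity $\langle w,\nabla\phi(w)\rangle=D\phi(w)$ and Cauchy–Schwarz give
$$
\rho'=-c_D\,\phi(\hat w),\qquad \frac{d}{dz}\phi(\hat w)=\|w\|^{-D}\Big(\|\nabla\phi(w)\|^2-\frac{D^2\phi(w)^2}{\|w\|^2}\Big)\ge0 .
$$
Thus $\rho$ is positive and concave, with $-c_DM\le\rho'\le-c_D\phi(\hat g)$ on $[0,\tau)$. If $\tau<\infty$, then $\rho\to0$ at $\tau$. This gives (a) and the first half of (c). Concavity gives $-\rho'(z)\ge(\rho(0)-\rho(z))/z$, which is the second half. It also gives $\rho(z)\ge\rho(0)(1-z/z')$ for all $z'\in(z,\tau)$, and letting $z'\to\tau$ proves (b). ∎

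*Proof of Proposition 1.* We have $\Psi_i(0)=\Psi_i'(0)=0$ and
$$
\Psi_i''(z)=\frac1k\sum_j\|\nabla\phi(w(z;g_{ij}))\|^2. \tag{8}
$$
This is positive, because a trajectory that blows up contains no equilibrium. Since $\int_0^z\phi(w)=(\|w(z)\|^2-\|g\|^2)/(2D)$, the function $\Psi_i$ tends to infinity at both ends of its bounded domain. Hence $\Psi_i'$ is an increasing bijection onto $\mathbb R$, and $\Psi_i^*$ is differentiable and strictly convex.

Consider
$$
G(\nu)=s\sum_i\Psi_i((X^\top\nu)_i)-\langle y-X\beta(0),\nu\rangle .
$$
It is strictly convex on a bounded open polytope and tends to infinity at the boundary. So the flow $\dot\nu=-\alpha^{D-2}\nabla G(\nu)$ from $\nu(0)=0$ exists for all time and converges to the minimizer.

Put $z=X^\top\nu$ and $w_{ij}=\alpha\,w(z_i;g_{ij})$. Then
$$
\beta_i=\beta_i(0)+s\Psi_i'(z_i), \tag{9}
$$
so $\nabla G=X\beta-y$ and $\dot w_{ij}=(X^\top(y-X\beta))_i\nabla\phi(w_{ij})$. These weights are therefore the gradient flow trajectory. In the limit, $X\beta^\infty=y$ and $\nabla Q(\beta^\infty-\beta(0))=\kappa sX^\top\nu(\infty)$. These are the optimality conditions of the stated problem. ∎

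## B Proof of Theorems 1 and 3

We work with one coordinate and drop the index $i$. Fix $\lambda\in(0,1)$. Conjugation reverses inequalities, and the conjugate of $\lambda\Psi_0(\cdot/\lambda)$ is $\lambda\Psi_0^*$. So, in any dimension,
$$
\lambda^{-1}\Psi_0(\lambda z)\le\Psi(z)\le\lambda\Psi_0(z/\lambda)\ \ \forall z\quad\Longrightarrow\quad\lambda\Psi_0^*\le\Psi^*\le\lambda^{-1}\Psi_0^*. \tag{10}
$$

For $\eta>0$, let $\underline K_\eta(g)$ be the infimum of $\|\nabla\phi(w(z;g))\|^2$ over $z\in[-\eta,\eta]\cap(-\tau^-,\tau^+)$. Let $\overline K_{\eta,\lambda}(g)$ be its supremum over $z\in[-\eta,\eta]\cap[-\lambda\tau^-,\lambda\tau^+]$. By Lemma 1(b), both are at most $C_\lambda\|g\|^{2D-2}$. Both tend to $\|\nabla\phi(g)\|^2$ as $\eta\to0$, so dominated convergence gives
$$
\mathbb E\underline K_\eta\to\kappa,\qquad\mathbb E\overline K_{\eta,\lambda}\to\kappa\qquad(\eta\to0). \tag{11}
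$$

**Lemma 2.** *There are $\eta>0$ and events $E_k$ with $\mathbb P(E_k)\to1$ such that, on $E_k\cap\{T^\pm\le\eta\}$,*
$$
\lambda H_{\kappa sT^-,\kappa sT^+}(v)\le\kappa s^2\Psi^*(v/s)\le\lambda^{-1}H_{\kappa sT^-,\kappa sT^+}(v)\qquad\text{for all }s>0,\ v\in\mathbb R .
$$
*For Gaussian $g$, $\mathbb P(E_k)\ge1-C/k$.*

*Proof.* By (11), choose $\eta$ with $\mathbb E\underline K_\eta>\lambda\kappa$ and $\mathbb E\overline K_{\eta,\lambda}<\kappa/\lambda$. Let $E_k$ be the event that the empirical means over the $k$ units satisfy the same inequalities. The probability bounds follow from the law of large numbers and from Chebyshev's inequality.

On the stated event, (8) gives $\Psi''\ge\lambda\kappa$ on $(-T^-,T^+)$ and $\Psi''\le\kappa/\lambda$ on $[-\lambda T^-,\lambda T^+]$. Integrating twice verifies (10) for the function $\Psi_0$ that equals $\kappa z^2/2$ on $[-T^-,T^+]$ and $+\infty$ elsewhere. Finally, $\kappa s^2\Psi_0^*(v/s)=H_{\kappa sT^-,\kappa sT^+}(v)$. ∎

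*Proof of Theorem 1.* Let $R=\sqrt{2\log k}$ and $t_k=R^{2-D}/(c_DM)$, so that $\delta_k=\kappa st_k$. Recall that $\mathbb P(\|g\|>r)=e^{-(1+o(1))r^2/2}$ and that $\hat g$ is independent of $\|g\|$.

By Lemma 1(a), $T^+<\lambda t_k$ requires some unit with $\|g_j\|^{D-2}>R^{D-2}/\lambda$. For large $k$, a union bound shows that this has probability at most $k^{-c}$.

Also by Lemma 1(a), $T^+\le t_k/\lambda$ as soon as one unit has $\|g_j\|^{D-2}\ge\sqrt\lambda R^{D-2}$ and $\phi(\hat g_j)\ge\sqrt\lambda M$. Each unit does so with probability at least $k^{c-1}$, so all fail with probability at most $\exp(-k^c)$.

Thus, outside an event of probability $k^{-c}$,
$$
\lambda t_k\le T^\pm\le t_k/\lambda . \tag{12}
$$
Since $t_k\to0$, Lemma 2 applies. Multiplying a Huber threshold by a factor in $[\lambda,1/\lambda]$ multiplies the derivative, and hence the function, by a factor in the same range. So $\kappa s^2\Psi^*(v/s)$ lies between $\lambda^2H_{\delta_k}(v)$ and $\lambda^{-2}H_{\delta_k}(v)$. Take $\lambda$ close to $1$ and a union bound over the coordinates. ∎

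*Proof of Theorem 3.* We have $T^\pm\to\tau_*$ in probability, so part (a) follows from Lemma 2.

For part (b), put $\ell=\lambda^{1/3}$. On $[0,\ell\tau_*]$, the summands of (8) are continuous in $z$ and, by Lemma 1(b), bounded by $C\|g\|^{2D-2}$. The uniform law of large numbers gives $\Psi''\to\psi''$ uniformly on this interval. The limit is continuous and positive, hence at least some $c>0$. In particular, $\Psi'(z)=\psi'(z)+o_P(1)z$ uniformly there.

For $0\le z<\lambda\tau_*$ we obtain, w.h.p.,
$$
\Psi'(z)\le\psi'(z)+c(\ell^{-1}-1)z\le\psi'(z/\ell)\le\psi'(z/\lambda).
$$
Moreover, w.h.p. $T^+\le\tau_*/\ell$. Every $z\in[0,T^+)$ then has $\ell^2z\le\ell\tau_*$, and so
$$
\Psi'(z)\ge\Psi'(\ell^2z)\ge\psi'(\ell^2z)-c(\ell^2-\ell^3)z\ge\psi'(\lambda z).
$$
Integrating these bounds and their mirror images verifies (10) with $\Psi_0=\psi$. This proves (b).

For (5), let $g$ be bounded. Monotone convergence gives $b_*=\mathbb E\,Y$, where $Y=\lim_{z\uparrow\tau_*}\phi(w(z;g))\ge\phi(g)\ge-C$. By Lemma 1(b),
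$$
Y\le C\big(1+(\tau^+-\tau_*)^{-D/(D-2)}\big).
$$
Conversely, $\rho(0)$ is bounded below. When $\tau^+-\tau_*$ is less than a small constant, Lemma 1(c) therefore gives $\rho(z)\le\rho(0)/2$ and $\phi(\hat w)\ge c$ for $z$ near $\tau_*$. Writing $\phi(w)=\phi(\hat w)\rho^{-D/(D-2)}$, we get $Y\ge c(\tau^+-\tau_*)^{-D/(D-2)}$ on this event. The two bounds prove the criterion. ∎

## C Proof of Theorem 2

We keep the notation of Appendix B. Write $\tau_j=\tau^+(g_j)$, $T=T^+$, and $j^*$ for the positive leader. The main step is to control all other units up to the moment at which the leader blows up.

**Lemma 3.** *W.h.p., $\max_j\|g_j\|\le2R$, and $\|w(z;g_j)\|\le4R^4$ for all $j\ne j^*$ and $z\in[0,T)$. Moreover,*
$$
\sup_{0\le z<T}\Big|\frac1k\sum_{j\ne j^*}\|\nabla\phi(w(z;g_j))\|^2-\kappa\Big|\to0\quad\text{in probability.}
$$

*Proof.* The first claim is a union bound. Next, the hazard rate of $\|g\|$ at $r$ is at most $C(1+r)$. So for $r\le2R$,
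$$
\mathbb P\big(r\le\|g\|\le(1+R^{-3})r\big)\le CR^{-1}\,\mathbb P(\|g\|\ge r).
$$
Let $T_{-j}=\min_{l\ne j}\tau_l$. Let $B_j$ be the event that $\|g_j\|\le2R$ and
$$
(1+R^{-3})^{2-D}\,T_{-j}\le\tau_j\le T_{-j}<\infty .
$$
Given $\hat g_j$ and the other units, the event $\tau_j\le T_{-j}$ has the form $\|g_j\|\ge r$. Ties have probability zero, and therefore
$$
\sum_j\mathbb P(B_j)\le CR^{-1}\sum_j\mathbb P(\tau_j\le T_{-j}<\infty)\le CR^{-1}.
$$
Hence w.h.p. $1-T/\tau_j\ge R^{-3}/2$ for every $j\ne j^*$. Lemma 1(b) now gives the bound $4R^4$.

For the last claim, note that w.h.p. $2T\le3t_k$ by (12). By Lemma 1(a), a unit with $\tau_j<2T$ then has $\|g_j\|\ge R/3$. The expected number of units this large is $k^{8/9+o(1)}$. Each non-leader among them contributes at most a power of $\log k$ to the sum, so together they contribute $o_P(k)$.

Now fix $\eta>0$, so that w.h.p. $T\le\eta$. Each unit with $\tau_j\ge2T$ contributes at most $\overline K_{\eta,1/2}(g_j)$. Every non-leader contributes at least $\underline K_\eta(g_j)$, and the omitted term $\underline K_\eta(g_{j^*})$ is $O(R^{2D-2})$. The law of large numbers and (11) finish the proof. ∎

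*Proof of Theorem 2.* **(a)** Since $\mathbb E\phi(g)=0$, we have $\beta(0)=O_P(\sigma)\to0$. By Theorem 1, the convex functions $Q(\beta-\beta(0))/\min(1,\delta_k)$ converge locally uniformly, in probability. The limit is $\|\beta\|_1$ if $\delta=0$, a multiple of $H_\delta$ if $0<\delta<\infty$, and $\frac12\|\beta\|^2$ if $\delta=\infty$. It has the unique minimizer $\beta_\delta$ on $\{X\beta=y\}$, so by convexity the minimizers converge.

**(b)** Let $z$ be the final clock of coordinate $i$. By (9) it has the sign of $\beta_i^\infty-\beta_i(0)$, and by symmetry we may take $z\ge0$. Put $\zeta=z/T\in[0,1)$, and let $U$ be the final output of the positive leader.

We have $\kappa sT\to\delta$ and $\alpha^D=k^{-1+o(1)}$. By Lemma 3, every other unit has output $O(\alpha^DR^{4D})$, which tends to zero. Integrating the last claim of Lemma 3 gives
$$
\beta_i^\infty=\delta\zeta+U+o_P(1).
$$
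The output of a unit increases with $z$. Together with Lemma 1(b), this gives w.h.p.
$$
-C\alpha^DR^D\le U\le C\alpha^DR^D(1-\zeta)^{-D/(D-2)}.
$$
Thus $\min(U,1-\zeta)\to0$. Combined with the previous display, this forces
$$
U-(\beta_i^\infty-\delta)_+\to0,\qquad \zeta-\min(\beta_i^\infty/\delta,1)\to0 .
$$
Since $u_\delta$ is $\beta_\delta$ soft-thresholded at $\delta$, part (b) follows from part (a).

**(c)** The ratio equals $\Psi''(z)/\Psi''(0)$, and $\Psi''(0)\to\kappa$. By Lemma 3, only the leader's term in (8) remains to be estimated.

If $\beta_{\delta,i}<\delta$, then $\zeta$ stays away from $1$, and this term is $O_P(R^{2D-2}/k)$ by Lemma 1(b).

If $\beta_{\delta,i}>\delta$, then $\zeta\to1$, and $w=w(z;g_{j^*})$ satisfies $\phi(w)=U/\alpha^D=k^{1-o(1)}$. Also $\rho(0)\ge(2R)^{2-D}\ge cT$. By Lemma 1(c), $\rho(z)=o_P(T)$ and w.h.p. $\phi(\hat w)\ge c$. Euler's identity now gives
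$$
\|\nabla\phi(w)\|^2\ge D^2\phi(\hat w)^{2/D}\phi(w)^{2-2/D}=k^{2-2/D-o(1)}.
$$
Divided by $k$, this tends to infinity because $D>2$. ∎

## D Proof of Theorem 4

For paths, $M=D^{-D/2}$. Let $\Delta=\max_l(1-|g_l|)$, so that $\mathbb P(\Delta\le x)\asymp x^{D\gamma}$ and $\|g\|^2\le D-\Delta$. Lemma 1(a) gives
$$
\tau^+\ge\frac{(1-\Delta/D)^{1-D/2}}{D-2},\qquad\text{and}\qquad\tau^+\le\frac{(1-\Delta)^{-D}}{D-2}\ \text{ if }\phi(g)>0.
$$
Given nonzero magnitudes, $\phi(g)$ is positive with probability $\frac12$. Hence $\tau_*=1/(D-2)$, and (5) is equivalent to $\mathbb E\Delta^{-D/(D-2)}<\infty$. This holds exactly when $D\gamma>D/(D-2)$.

Now take uniform weights, so that $\gamma=1$, and fix $s$. Then $\beta(0)\to0$. By Theorem 3(b) and the coercivity of $\psi^*$, the predictor $\beta^\infty$ is bounded in probability.

**(a)** For $D=3$ we have $\psi'(z)\to\infty$ as $z\uparrow\tau_*$. By (9) and the convergence $\Psi'\to\psi'$, the final clocks stay away from $\pm\tau_*$ in probability. Lemma 1(b) gives the claim.

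**(b)** If $\phi(g)>0$, then $w_l^2=g_l^2+2u$ with $u'=\prod_l(g_l^2+2u)^{1/2}$. Hence
$$
\tau^+(g)=\int_0^\infty\prod_{l=1}^D(g_l^2+2u)^{-1/2}\,du .
$$
Near each corner of the cube with positive product, this is smooth with strictly negative partial derivatives in the $|g_l|$. At a corner with negative product, $\tau^+=\infty$, and $\tau^+$ is lower semicontinuous. Together with the lower bound above, this gives $\mathbb P(\tau^+-\tau_*\le x)\sim cx^D$ as $x\downarrow0$.

Consequently, the two smallest values of $k^{1/D}(\tau_j-\tau_*)$ converge in law to the first two points of a Poisson process with continuous intensity. These points are almost surely distinct. So, with limiting probability arbitrarily close to one when $\epsilon$ is small,
$$
\tau_j-T\ge\epsilon(\tau_j-\tau_*)\qquad\text{for all }j\ne j^*.
$$
On this event, Lemma 1(b) gives, for all $j\ne j^*$ and $z\in[0,T)$,
$$
|\phi(w(z;g_j))|\le C_\epsilon\big(1+(\tau_j-\tau_*)^{-D/(D-2)}\big).
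$$
The right side is integrable for $D\ge4$. Therefore the non-leaders with $\tau_j\le\tau_*+\eta$ contribute arbitrarily little to the average output when $\eta$ is small. The units with $\tau_j>\tau_*+\eta$ are uniformly bounded on $[0,\tau_*+\eta/2]$ and obey the uniform law of large numbers there. Since $T\to\tau_*$,
$$
\frac1k\sum_{j\ne j^*}\phi(w(z;g_j))=\psi'(\min(z,\tau_*))+o_P(1)
$$
uniformly on $[0,T)$, where $\psi'(\tau_*)=b_*$.

If the final clock $z$ is nonnegative, we thus have $\beta_i^\infty=s\psi'(\min(z,\tau_*))+U+o_P(1)$, with $U$ the output of the positive leader. As in Appendix C, $U\ge-C\alpha^D$, and Lemma 1(b) gives $\min(U,(\tau_*-z)_+)\to0$. Hence $U=(\beta_i^\infty-sb_*)_++o_P(1)$. The case $z\le0$ is the mirror image. If the signs of $z$ and $\beta_i^\infty$ differ, then $|\beta_i^\infty|\le|\beta_i(0)|\to0$, so $z\to0$ and both leaders have vanishing output. ∎

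## E Proof of Theorem 5

Let $a_j=\xi_jA(g_j)$ and $R=\sqrt{2\log k}$. Let $B$ be the unit ball of the norm dual to $\|\cdot\|_A$, and define
$$
P=\{z:\max_j\langle z,a_j\rangle<1\}.
$$

**The domain.** Fix $\epsilon>0$ and a finite cover of the unit sphere by small caps. W.h.p. all $\|g_j\|\le(1+\epsilon)R$. As in the proof of Theorem 1, w.h.p. for every cap and each sign there is a unit with $\hat g_j$ in that cap, $\xi_j$ of that sign, and $\|g_j\|\ge(1-\epsilon)R$. Since $A$ is uniformly continuous on the sphere, it follows that for each $\lambda\in(0,1)$, w.h.p.
$$
\lambda R^{-n}B\subset P\subset\lambda^{-1}R^{-n}B. \tag{13}
$$
In particular, $P$ is bounded and the $a_j$ span $\mathbb R^d$.

**Large depth.** Let $J=D-n$ and $r=X^\top(y-X\beta)$. The $J$ scalar weights of a unit keep equal magnitudes and fixed signs. Write $p_j$ for the absolute value of their product. In the time variable $Jt$, gradient flow reads
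$$
p_j'=p_j^{2-2/J}\,\xi_j\langle r,A(\theta_j)\rangle,\qquad\theta_j'=J^{-1}p_j\xi_j\,A'(\theta_j)^\top r .
$$
Almost surely, this system is $C^1$ in $(p,\theta,1/J)$ for $p_j>0$ and $\theta_j$ near $g_j$. Since $\alpha\to1$, its initial conditions converge to $p_j=s/k$ and $\theta_j=g_j$.

At $1/J=0$ the solution has $\theta_j\equiv g_j$ and
$$
p_j=\frac{s/k}{1-\langle z,a_j\rangle},\qquad z=X^\top\nu,\qquad\nu'=\frac sk(y-X\beta).
$$
Hence $\beta=\beta(0)+s\nabla\Psi(z)$, where
$$
\Psi(z)=\frac1k\sum_j\big[-\log(1-\langle z,a_j\rangle)-\langle z,a_j\rangle\big]
$$
on $P$, and $\Psi=+\infty$ elsewhere. This function is strictly convex and tends to infinity at the boundary of $P$. By the proof of Proposition 1, the limiting system converges, and its endpoint is the interpolator that minimizes $s^2\Psi^*((\beta-\beta(0))/s)$.

Near this endpoint, and uniformly for large $J$, the residual $e=y-X\beta$ satisfies $e'=-XKX^\top e$ with
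$$
K\succeq\sum_jp_j^{2-2/J}A(\theta_j)A(\theta_j)^\top\succeq cI,
$$
while $\|(p,\theta)'\|\le C\|e\|$. So a trajectory that comes close enough to the endpoint converges to an interpolator after moving at most $C\|e\|$ further. Continuous dependence on bounded time intervals then shows that $\beta^\infty$ exists for large $D$ and tends to the endpoint of the limiting system.

**Large width.** We have
$$
\nabla^2\Psi(z)=\frac1k\sum_j\frac{a_ja_j^\top}{(1-\langle z,a_j\rangle)^2}.
$$
For fixed $\eta>0$, (13) shows that w.h.p. $\|z\|\le\eta$ throughout $P$. Thus $1-\langle z,a_j\rangle$ is at most $1+\eta\|a_j\|$ on $P$, and at least $\max(1-\lambda,1-\eta\|a_j\|)$ on $\lambda P$.

Choose $\eta$ small. Dominated convergence and the law of large numbers give, w.h.p., $\nabla^2\Psi\succeq\lambda\Sigma$ on $P$ and $\nabla^2\Psi\preceq\Sigma/\lambda$ on $\lambda P$. Together with (13), this verifies (10), with $\lambda^2$ in place of $\lambda$, for the function $\Psi_0$ that equals $\frac12z^\top\Sigma z$ on $R^{-n}B$ and $+\infty$ elsewhere. Its conjugate satisfies
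$$
s^2\Psi_0^*(v/s)=\min_u\ \tfrac12(v-u)^\top\Sigma^{-1}(v-u)+sR^{-n}\|u\|_A .
$$
Finally, $sR^{-n}\to\delta$ and $\beta(0)=O_P(s/\sqrt k)\to0$. Since $\lambda<1$ was arbitrary, the regularizer converges locally uniformly, in probability, to the coercive convex function (7). Its constrained minimizer therefore approaches the set of constrained minimizers of (7). ∎
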